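# A short proof of the convergence of modified augmented Lagrangian methods for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Luo, Sun, Xu and Wu showed that four modified augmented Lagrangian methods for mathematical programs with complementarity constraints have only global solutions as limit points, without assuming bounded multipliers. We give a short, self-contained proof of all their convergence theorems. The problem is feasible, its data and the NCP function are continuous, the objective is bounded below, and the subproblems are solved globally to a vanishing tolerance. Their conditions on the penalty parameters and augmenting functions are retained, including a quadratic growth condition for two of the methods. The proof compares the augmented Lagrangian with a nonsmooth penalty function of arbitrary weight, which yields feasibility and optimality in one step.

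**Keywords** Complementarity constraints · Augmented Lagrangian methods · Nonsmooth penalty function · Convergence to global solutions

## 1 Introduction

This paper concerns the mathematical program with complementarity constraints (MPCC)

$$\begin{aligned}\min\ & f(x)\\ \text{s.t.}\ & G_i(x)\ge 0,\ H_i(x)\ge 0,\ G_i(x)H_i(x)=0,\quad i=1,\ldots,m_1,\\ & g(x)\le 0,\quad h(x)=0,\quad x\in X.\end{aligned}$$

Here $X\subset\mathbb R^n$ is closed, and $f,G_i,H_i:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^{m_2}$ and $h:\mathbb R^n\to\mathbb R^{m_3}$ are continuous.

The usual constraint qualifications fail for such problems [13], so convergence results that do not need them are of particular interest. When the subproblems are solved globally, the classical theory of augmented Lagrangian methods gives such a result, provided that the multipliers stay bounded [2, Proposition 2.1]. Building on [11], Luo, Sun, Xu and Wu [12] removed this proviso for four modified methods, based on the Lagrangians of Rockafellar and Wets [15] and of Mangasarian [14]. Their proofs treat the two Lagrangians separately and use a coercivity theorem, a complementarity lemma, and two lemmas on the multipliers that are stated without proof.

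For the quadratic Lagrangian with safeguarding, streamlined proofs appear in [4, Theorems 5.1 and 5.2], [10, Sect. 4], [6, Sect. 4.2] and [3, Theorems 3.3 and 3.5]. They establish feasibility first and optimality second. In the most recent of them, [3], each of these stages splits into two cases according to the behavior of the penalty parameter. Wider classes of Lagrangians are studied by Wang and Li [17] and by Dolgopolik [7,8]. The analysis of the model method in [7] relies on bounded multipliers. The universal theorem of [8] takes asymptotic feasibility and asymptotic nonnegativity of the penalty term as hypotheses, which must then be verified for each method.

Our aim is to prove Theorems 1–6 of [12] by one short argument with no separate feasibility stage. Let $r$ measure constraint violation and let $f^*$ be the optimal value. Under the hypotheses of each theorem, we show that

$$\limsup_{k\to\infty}\,[f(x^k)+t\,r(x^k)]\le f^*\qquad\text{for every }t>0. \tag{1}$$

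A limit point of such a sequence is both feasible and optimal. Carrying the extra term $t\,r$ costs almost nothing in the estimates. It makes arguments by contradiction, subsequences of multipliers or slacks, and complementarity relations unnecessary. The proofs invoke no result from the literature beyond elementary analysis and convexity.

Several ingredients are known. The slack form and the weak duality inequality used below are standard [2,8,15]. Obtaining feasibility and optimality from one limit inequality is the principle of epi-convergence [15, Chap. 7], which Royset [16, Example 3.4] applies to augmented Lagrangians. For $t=0$, the estimate in Case (i) of our Theorem 1 is close to one in [7, Lemma 2], and the estimate in Case (ii) occurs in the proof of [12, Theorem 4]. Our contribution is to run these estimates with an arbitrary weight $t$, and to find matching ones for Mangasarian's class.

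Section 2 puts the two Lagrangians into a common form. Section 3 contains the convergence argument. Sections 4–6 apply it to the four modified methods, and Sect. 7 closes with some remarks.

## 2 Two classes of augmented Lagrangians in a common form

Let $\phi:\mathbb R^2\to\mathbb R$ be an NCP function, so that its zeros are exactly the pairs $(a,b)$ with $a,b\ge0$ and $ab=0$. Put $\Phi_i(x)=\phi(G_i(x),H_i(x))$ and

$$r(x)=\|(\Phi(x),\max\{g(x),0\},h(x))\|,$$

where the norm is Euclidean and the maximum is componentwise. A point $x\in X$ is feasible for MPCC exactly when $r(x)=0$.

**Assumption 1** The function $\phi$ is continuous, MPCC has a feasible point, and $\underline f=\inf_{x\in X}f(x)>-\infty$.

The first two requirements are tacit in [12], whose proofs start from a global solution and pass to the limit in $\Phi$; see also Remark 1. Under Assumption 1, $r$ is continuous and the infimum $f^*$ of $f$ over the feasible set is finite.

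Write $m=m_1+m_2+m_3$ and $w=(\mu,\lambda,\nu)\in\mathbb R^m$, and let $c>0$. The Rockafellar–Wets Lagrangian is

$$L_1(x,w,c)=f(x)-\mu^T\Phi(x)+c\sigma_1(\Phi(x))-\nu^Th(x)+c\sigma_3(h(x))+\min_{g(x)+z\le0}[-\lambda^Tz+c\sigma_2(z)],$$

where each $\sigma_i:\mathbb R^{m_i}\to\mathbb R$ has these properties:

- (A1) it is strictly convex;
- (A2) $\sigma_i(0)=0<\sigma_i(z)$ for $z\ne0$;
- (A3) $\sigma_i(z)/\|z\|\to\infty$ as $\|z\|\to\infty$.

Two of the theorems of [12] strengthen (A3) to

- (A3′) there is $\xi>0$ with $\sigma_i(z)\ge\xi\|z\|^2$ for all $z$ and $i=1,2,3$.

Mangasarian's Lagrangian is

$$\begin{aligned}L_2(x,w,c)=f(x)&+\frac1c\sum_{i=1}^{m_1}[\theta(c\Phi_i(x)+\mu_i)-\theta(\mu_i)]+\frac1c\sum_{i=1}^{m_3}[\theta(ch_i(x)+\nu_i)-\theta(\nu_i)]\\&+\frac1c\sum_{i=1}^{m_2}[\theta(\max\{cg_i(x)+\lambda_i,0\})-\theta(\lambda_i)],\end{aligned}$$

where $\theta:\mathbb R\to\mathbb R$ has these properties:

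- (B1) it is strictly convex and continuously differentiable;
- (B2) $\theta(0)=\theta'(0)=0$ and $\theta'(\mathbb R)=\mathbb R$;
- (B3) $\theta(s)/|s|\to\infty$ as $|s|\to\infty$.

Conditions (A1)–(A3) and (B1)–(B3) are in force throughout. Condition (A3′) is assumed only where stated.

For $u=(a,y,b)\in\mathbb R^{m_1}\times\mathbb R^{m_2}\times\mathbb R^{m_3}$, set $\sigma(u)=\sigma_1(a)+\sigma_2(-y)+\sigma_3(b)$. For a vector $v$, set $\Theta(v)=\sum_i\theta(v_i)$. Define

$$q_1(u,w,c)=c\sigma(u)-\mu^Ta+\lambda^Ty-\nu^Tb,\qquad q_2(u,w,c)=\frac{\Theta(w+cu)-\Theta(w)}{c}.$$

**Proposition 1** *Let $U(x)=\{(\Phi(x),y,h(x)): y\ge g(x)\}$. For $j=1,2$,*

$$L_j(x,w,c)=f(x)+\min_{u\in U(x)}q_j(u,w,c). \tag{2}$$

*Moreover, $r(x)\le\|u\|$ for all $u\in U(x)$, and $L_j(x,w,c)\le f(x)$ if $x$ is feasible.*

*Proof* For $j=1$, substitute $y=-z$. For $j=2$, the function $\theta$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$. The minimum is therefore attained where $cy+\lambda=\max\{cg(x)+\lambda,0\}$, which gives (2). The bound on $r$ holds because $y_i\ge g_i(x)$ implies $|y_i|\ge\max\{g_i(x),0\}$. If $x$ is feasible, then $0\in U(x)$, and $q_j(0,w,c)=0$. □

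## 3 Convergence of the basic primal–dual scheme

In this notation, the basic method of [12] reads as follows, with $j\in\{1,2\}$ fixed.

**Algorithm 1** (Basic method)

*Step 0.* Take $w^0\in\mathbb R^m$ and positive sequences $\{c_k\}$, $\{\epsilon_k\}$ with $\epsilon_k\to0$. Set $k=0$.

*Step 1.* Find $x^k\in X$ with

$$L_j(x^k,w^k,c_k)\le\inf_{x\in X}L_j(x,w^k,c_k)+\epsilon_k. \tag{3}$$

Let $u^k=(a^k,y^k,b^k)$ be the minimizer in (2) at $(x^k,w^k,c_k)$, and put

$$d^k=\begin{cases}(-a^k,\,y^k,\,-b^k), & j=1,\\[2pt] [\nabla\Theta(w^k+c_ku^k)-\nabla\Theta(w^k)]/c_k, & j=2.\end{cases} \tag{4}$$

*Step 2.* Set $w^{k+1}=w^k+c_kd^k$, increase $k$ by one, and return to Step 1.

The vector $d^k$ is the one written $(h^1,h^2,h^3)$ in [12, Eq. (6)]. Step 1 can always be carried out, because $f$ is bounded below on $X$ and $q_j(\cdot,w,c)$ is bounded below on $\mathbb R^m$.

The next theorem uses Step 1 only, so it applies however $w^k$ and $c_k$ are chosen.

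**Theorem 1** *Let Assumption 1 hold. Let $w^k\in\mathbb R^m$, $c_k>0$ and $\epsilon_k\to0$ be given, and let $x^k,u^k,d^k$ be as in Step 1. Suppose that one of the following holds:*

- *(i) $j=1$, $\{w^k\}$ is bounded, and either $c_k\to\infty$ or $d^k\to0$;*
- *(ii) $j=1$, (A3′) holds, $c_k\to\infty$ and $\|w^k\|^2/c_k\to0$;*
- *(iii) $j=2$, $c_k\to\infty$ and $\Theta(w^k)/c_k\to0$;*
- *(iv) $j=2$, $\{w^k\}$ is bounded, $\{c_k\}$ is eventually constant and $d^k\to0$.*

*Then (1) holds, and every limit point of $\{x^k\}$ solves MPCC globally.*

*Proof* Fix $t>0$ and put $E_k=t\|u^k\|-q_j(u^k,w^k,c_k)$. By Proposition 1 and (3),

$$f(x^k)+t\,r(x^k)\le L_j(x^k,w^k,c_k)+E_k\le f^*+\epsilon_k+E_k. \tag{5}$$

Thus (1) follows once we show that $\limsup_kE_k\le0$. For $j=1$ we use the Cauchy–Schwarz bound

$$E_k\le(t+\|w^k\|)\|u^k\|-c_k\sigma(u^k). \tag{6}$$

*Case (i).* Let $C=t+\sup_k\|w^k\|$ and fix $s>0$. By (A2), $\kappa=\min_{\|u\|=s}\sigma(u)/s$ is positive. By convexity, $\sigma(u)\ge\kappa\|u\|$ whenever $\|u\|\ge s$. Hence (6) gives $E_k\le Cs$ as soon as $\|u^k\|\le s$ or $c_k\kappa\ge C$. Since $\|u^k\|=\|d^k\|$, one of these holds for all large $k$. Now let $s\downarrow0$.

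*Case (ii).* Here $\sigma(u)\ge\xi\|u\|^2$. Maximizing the resulting quadratic in (6) gives

$$E_k\le\frac{(t+\|w^k\|)^2}{4\xi c_k}\to0.$$

*Case (iii).* By (B3) and continuity, $t|s|-\theta(s)$ is bounded above. Summing over coordinates gives a constant $M$ with $t\|v\|\le\Theta(v)+M$ for all $v\in\mathbb R^m$. Therefore

$$tc_k\|u^k\|\le t\|w^k+c_ku^k\|+t\|w^k\|\le\Theta(w^k+c_ku^k)+\Theta(w^k)+2M,$$

that is, $E_k\le2[\Theta(w^k)+M]/c_k\to0$.

*Case (iv).* For large $k$ we have $c_k=c$ and $\nabla\Theta(w^k+cu^k)=\nabla\Theta(w^k)+cd^k$. Since $\theta'$ is an increasing bijection of $\mathbb R$, the inverse of $\nabla\Theta$ is continuous on $\mathbb R^m$, hence uniformly continuous on bounded sets. As $\{\nabla\Theta(w^k)\}$ is bounded and $d^k\to0$, we get $u^k\to0$. The gradient inequality for $\Theta$ then gives $E_k\le(t+\|\nabla\Theta(w^k)\|)\|u^k\|\to0$.

This proves (1). A limit point $\bar x$ of $\{x^k\}$ lies in $X$ and, by continuity, satisfies $f(\bar x)+t\,r(\bar x)\le f^*$ for every $t>0$. Hence $r(\bar x)=0$ and $f(\bar x)\le f^*$. □

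**Corollary 1** ([12, Theorem 1]) *Let Assumption 1 hold. If $\{w^k\}$ is bounded and $c_k\to\infty$ in Algorithm 1, with $L_1$ or $L_2$, then every limit point of $\{x^k\}$ solves MPCC globally.*

*Proof* Apply Theorem 1(i) or (iii). □

*Remark 1* The continuity of $\phi$ cannot simply be dropped, here or in [12]. Take $X=[0,1]$, $f(x)=-x$ and $G_1(x)=H_1(x)=x$, with no other constraints, so that $0$ is the only feasible point. Let $\phi(a,b)=|1-a|\min\{a,b\}$ for $a\ne1$, and $\phi(1,b)=\min\{1,b\}$. This is an NCP function, and $L_j(x,w,c)\to-1$ as $x\uparrow1$. Thus (5) holds with $-1$ in place of $f^*$. The estimates of $E_k$ are unaffected, so in each of the four cases $x^k$ tends to the infeasible point $1$.

## 4 The method with safeguarding

The first modification, which comes from [1] among other sources, projects the multipliers onto a fixed box.

**Algorithm 2** (Safeguarded method)

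*Step 0.* Take a compact box $T\subset\mathbb R^m$, $w^1\in T$, $c_1>0$, $\gamma>1$, $\delta\in(0,1)$ and a positive sequence $\epsilon_k\to0$. Set $\rho^0=1$ and $k=1$.

*Step 1.* Compute $x^k,u^k,d^k$ as in Algorithm 1, and put $\rho^k=\|d^k\|$.

*Step 2.* Let $w^{k+1}$ be the projection of $w^k+c_kd^k$ onto $T$.

*Step 3.* Set $c_{k+1}=c_k$ if $\rho^k\le\delta\rho^{k-1}$, and $c_{k+1}=\gamma c_k$ if not. Increase $k$ by one and return to Step 1.

**Theorem 2** ([12, Theorems 2 and 3]) *Let Assumption 1 hold. For Algorithm 2 with $L_1$ or $L_2$, every limit point of $\{x^k\}$ solves MPCC globally.*

*Proof* The $w^k$ lie in $T$. If the test in Step 3 fails infinitely often, then $c_k\to\infty$ and Theorem 1(i) or (iii) applies. Otherwise $c_k$ is eventually constant and $d^k\to0$ geometrically, so Theorem 1(i) or (iv) applies. □

## 5 The method with conditional multiplier updating

The second modification, due to Conn, Gould and Toint [5], moves the multipliers only when the residual is small. In [12] it is used with $L_1$. We omit the stopping test, since the theorem concerns infinite runs.

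**Algorithm 3** (Method with conditional updating)

*Step 0.* Take $w^0\in\mathbb R^m$, $c_0>1$, $\tau>1$, $\gamma_1\in(0,1)$, $\alpha_\eta>1/2$ and positive numbers $\bar\eta,\bar\epsilon,\beta_\eta,\alpha_\omega,\beta_\omega$. For every $k$, write $\alpha_k=\min\{1/c_k,\gamma_1\}$. Set $\eta_0=\bar\eta\,\alpha_0^{\alpha_\eta}$, $\epsilon_0=\bar\epsilon\,\alpha_0^{\alpha_\omega}$ and $k=0$.

*Step 1.* Compute $x^k,u^k,d^k$ as in Algorithm 1 with $j=1$.

*Step 2.* If $\|d^k\|\le\eta_k$, set

$$w^{k+1}=w^k+c_kd^k,\quad c_{k+1}=c_k,\quad \eta_{k+1}=\eta_k\alpha_{k+1}^{\beta_\eta},\quad \epsilon_{k+1}=\epsilon_k\alpha_{k+1}^{\beta_\omega}.$$

If not, set

$$w^{k+1}=w^k,\quad c_{k+1}=\tau c_k,\quad \eta_{k+1}=\bar\eta\,\alpha_{k+1}^{\alpha_\eta},\quad \epsilon_{k+1}=\bar\epsilon\,\alpha_{k+1}^{\alpha_\omega}.$$

*Step 3.* Increase $k$ by one and return to Step 1.

One bound, (7) below, replaces Lemmas 2 and 3 of [12]. It condenses the geometric series argument of [5]; see also [11, Lemma 2].

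**Theorem 3** ([12, Theorem 4]) *Let Assumption 1 and (A3′) hold. For Algorithm 3, every limit point of $\{x^k\}$ solves MPCC globally.*

*Proof* Label iteration $k$ by $(i,l)$, where $i$ counts the earlier penalty increases and $l$ counts the multiplier updates since the last increase, or since the start if $i=0$. Different iterations have different labels, and

$$c_k=c_0\tau^i,\qquad \eta_k\le\bar\eta\,c_k^{-\alpha_\eta}\gamma_1^{l\beta_\eta},\qquad \epsilon_k\le\bar\epsilon\,c_k^{-\alpha_\omega}\gamma_1^{l\beta_\omega}.$$

Fix $p$ with $1/2<p<\min\{1,\alpha_\eta\}$. Summing the geometric series in $i$ and $l$ shows that $S=\sum_kc_k^p\eta_k$ and $\sum_k\epsilon_k$ are finite. In particular, $\eta_k\to0$ and $\epsilon_k\to0$. Both branches of Step 2 give $\|w^{k+1}-w^k\|\le c_k\eta_k$, and $\{c_k\}$ is nondecreasing. Hence

$$\|w^k\|\le\|w^0\|+S\,c_k^{1-p}. \tag{7}$$

If $c_k\to\infty$, then (7) gives $\|w^k\|^2/c_k\to0$, and Theorem 1(ii) applies. Otherwise $\{w^k\}$ is bounded by (7), and $\|d^k\|\le\eta_k$ for all large $k$, so Theorem 1(i) applies. □

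## 6 Multiplier-dependent penalty parameters and normalized multipliers

The third modification lets the penalty parameter outgrow the multipliers. Fix $\gamma>1$ and put

$$N_1(w)=\big[\max\{\gamma,\|\mu\|_1,\|\lambda\|_1,\|\nu\|_1\}\big]^2,\qquad N_2(w)=\max\{\gamma,\Theta(\mu),\Theta(\lambda),\Theta(\nu)\}.$$

**Theorem 4** ([12, Theorem 5]) *Let Assumption 1 hold, together with (A3′) if $j=1$. If $c_{k+1}=c_kN_j(w^{k+1})$ in Algorithm 1, then every limit point of $\{x^k\}$ solves MPCC globally.*

*Proof* Since $N_j\ge\gamma$, we have $c_k\to\infty$. Also $\|w\|^2\le3N_1(w)$ and $\Theta(w)\le3N_2(w)$. So $\|w^{k+1}\|^2/c_{k+1}\le3/c_k$ if $j=1$, and $\Theta(w^{k+1})/c_{k+1}\le3/c_k$ if $j=2$. Apply Theorem 1(ii) or (iii). □

The fourth modification carries out Step 1 with the normalized vector

$$\bar w^k=\left(\frac{\mu^k}{1+\|\mu^k\|},\ \frac{\lambda^k}{1+\|\lambda^k\|},\ \frac{\nu^k}{1+\|\nu^k\|}\right).$$

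**Theorem 5** ([12, Theorem 6]) *Let Assumption 1 hold. In Algorithm 1, with $L_1$ or $L_2$, use $\bar w^k$ in Step 1 and update $w^k$ by any rule. If $c_k\to\infty$, then every limit point of $\{x^k\}$ solves MPCC globally.*

*Proof* Since $\|\bar w^k\|\le\sqrt3$, Theorem 1(i) or (iii) applies to $\{\bar w^k\}$. □

## 7 Concluding remarks

All six convergence theorems of [12] follow from inequality (5), four short estimates of its error term, and the growth bound (7). The argument also controls the whole sequence, whether or not it has limit points. Indeed, (1) gives $\limsup_kf(x^k)\le f^*$ and $\limsup_kr(x^k)\le(f^*-\underline f)/t$ for every $t>0$, so $r(x^k)\to0$.

The differentiability of the problem data, assumed in [12], is never used. Condition (A3) and the strictness in (A1) serve only to make Step 1 well defined. Like [12], we do not treat infeasible problems or subproblems that are solved only locally. For those questions, see [3,4,9].
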